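# Short proofs for integral infeasibility and for feedback sets on five nodes

Claude

*Autonomous unpublished manuscript*

Applegate, Cook and McCormick characterized total dual integrality, for feasible systems with integral matrix and rational right-hand side, by integral certificates of infeasibility. We streamline their proof into one argument that gives both implications. We also correct the size bound in the resulting test, which must be raised by one when the polyhedron is a full-dimensional simplex. They used the test to prove by computer that the feedback set system of the complete directed graph on five nodes is totally dual integral. We prove this from first principles, by a dimension count and one exchange of triangles.

polyhedra \* total dual integrality \* feedback sets

## 1. Introduction

Consider a rational system $Ax\le b$ and the duality equation

$$\max\{wx:\ Ax\le b\}=\min\{yb:\ yA=w,\ y\ge 0\}. \tag{1}$$

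The system is *totally dual integral* if some integral $y$ attains the minimum whenever $w$ is integral and the optima exist. When $b$ is integral, the maximum then has an integral solution too (Edmonds and Giles [6]), and (1) becomes a combinatorial min-max relation.

Applegate, Cook and McCormick [1] proved two principal results about this property. The first is a characterization by certificates of infeasibility (Theorem 1 below). The second settles a conjecture of Barahona and Mahjoub [2] on feedback sets (Theorem 5 below). We prove both at full strength, assuming only linear algebra and linear programming duality.

In Section 2 we observe that the certificate condition is part of the definition of total dual integrality, restricted to 0–1 dual vectors. Necessity then needs no argument of its own. The original proof is already short, and the saving here is modest. In Section 3 we derive a corrected form of the test in [1]. The large saving comes in Section 4, where a direct argument replaces the Lucchesi–Younger theorem, an enumeration of tournaments and a computer run.

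## 2. Certificates of infeasibility

Let $A$ have rows $a_1,\dots,a_m$, and put $P=\{x: Ax\le b\}$. Write $1_T$ for the incidence vector of $T\subseteq\{1,\dots,m\}$. Call $T$ *infeasible* if no $x\in P$ satisfies $a_ix=b_i$ for all $i\in T$. An *integral certificate* for $T$ is an integral vector $d$ with

$$dA=0,\qquad db<0,\qquad d\ge -1_T. \tag{2}$$

This is system (4) of [1]. The rows of $A$ form a *Hilbert basis* if every integral vector in the cone they generate is a nonnegative integral combination of them.

**Theorem 1** ([1]). *Suppose that $A$ is integral, $b$ is rational and $P\neq\emptyset$. The system $Ax\le b$ is totally dual integral if and only if*

(i) *the rows of $A$ form a Hilbert basis, and*

(ii) *every infeasible set has an integral certificate.*

**Proof.** Let $y,y'$ range over nonnegative integral vectors. Call $y$ *optimal* if it attains the minimum in (1) for $w=yA$. Say that $y'$ *beats* $y$ if $y'A=yA$ and $y'b<yb$.

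Since $P\ne\emptyset$, condition (i) says that every integral $w$ for which the optima exist has an integral dual solution. There is then a cheapest such solution, because the values $yb$ are bounded below and have a common denominator. So total dual integrality amounts to (i) together with the statement

$$\text{every non-optimal } y \text{ is beaten.} \tag{3}$$

By complementary slackness, $y$ is non-optimal exactly when its support is infeasible. Also, $y'$ beats $1_T$ exactly when $y'-1_T$ satisfies (2). Hence (ii) is (3) restricted to 0–1 vectors. The restriction loses nothing: if $y$ is non-optimal with support $T$, then $1_T$ is non-optimal, and if $y'$ beats $1_T$, then $y'+(y-1_T)$ beats $y$. □

The last step, adding a certificate to a dual solution, is the idea of [1]. What has disappeared is their separate proof of necessity, which obtains a fractional certificate from Farkas' lemma, rescales it, and compares it with an integral optimum of an auxiliary program. The closest later work is that of O'Shea and Sebő [11], who express the passage to 0–1 vectors through test sets and square-free monomial ideals. The proof above is an elementary form of that point of view.

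## 3. A test for total dual integrality

A certificate for $T$ also serves for every superset of $T$, so only the minimal infeasible sets matter. A standard Helly-type argument bounds their size.

**Theorem 2.** *Suppose that $A$ is an integral $m\times n$ matrix, $b$ is rational and $P\neq\emptyset$. Let $k=n+1$ if $P$ is an $n$-dimensional simplex, and $k=n$ otherwise. The system $Ax\le b$ is totally dual integral if and only if*

(i) *the rows of $A$ form a Hilbert basis, and*

(ii) *whenever $|T|\le k$, the minimum in (1) for $w=1_TA$ is attained by an integral vector.*

**Proof.** Necessity follows from the definition. For sufficiency, let $T$ be a minimal infeasible set, and write $s_j(x)=b_j-a_jx$. For each $i\in T$ choose $x^i\in P$ with $s_j(x^i)=0$ for all $j\in T\setminus\{i\}$. Then $s_i(x^i)>0$. As the functions $s_j$ are affine, the points $x^i$ are affinely independent, and so $|T|\le n+1$.

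If $|T|=n+1$, every $x\in P$ is an affine combination $\sum\lambda_ix^i$, with $\lambda_i=s_i(x)/s_i(x^i)\ge0$. Then $P$ is the simplex with vertices $x^i$. Thus $|T|\le k$ in all cases.

By (ii), some integral vector beats the non-optimal vector $1_T$. So $T$ has an integral certificate, and Theorem 1 applies. □

Theorem 2 of [1] is stated with $k=n$ throughout. The exception for simplices cannot be omitted.

**Example 1.** Take $n=1$ and the system $2x\le1,\ -x\le0$. The rows $2,-1$ form a Hilbert basis. The sets with $|T|\le1$ give $w=0,2,-1$, with integral dual optima $(0,0)$, $(1,0)$, $(0,1)$. But for $w=1$ the optimal value is $1/2$, which no integral dual vector attains.

The correction does not affect the computation in [1], where the polyhedra are unbounded.

## 4. Feedback sets on five nodes

Let $D_5$ have nodes $1,\dots,5$ and an arc $ij$ for every ordered pair of distinct nodes. Its *feedback sets* are the arc sets meeting all directed circuits. Their incidence vectors are the 0–1 solutions of

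$$\sum_{e\in C}x_e\ge1\quad(C\text{ a directed circuit}),\qquad x\ge0. \tag{4}$$

The minimum of $wx$ over (4) exists exactly when $w\ge0$, and its dual is the packing problem

$$\nu^*(w)=\max\Big\{\sum_C y_C:\ \sum_{C\ni e}y_C\le w_e\ \text{ for all arcs } e,\ \ y\ge0\Big\}. \tag{5}$$

Let $\nu(w)$ be the maximum over integral $y$. Total dual integrality of (4) means that $\nu(w)=\nu^*(w)$ for all integral $w\ge0$.

The proof in [1] first passes to tournaments. It reduces these to three cases using the max-flow min-cut theorem, the Lucchesi–Younger theorem and an isomorphism check. It then applies the test of Section 3, with a reported running time of over eighteen hours. Barahona, Fonlupt and Mahjoub [3] proved the result for five-node tournaments independently. (We have not examined their proof, and our step-by-step comparison is with [1].) Chen, Ding, Zang and Zhao [4] later determined all tournaments for which (4) is totally dual integral, using a structure theorem.

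We add a sixth node $0$ and turn (5) into a problem about triangles. Take the real vector space with basis $[ij]$, $0\le i<j\le5$, and put $[ji]=-[ij]$. A *triangle* $t=ijk$ is a directed circuit on three of the six nodes, and its vector is

$$[t]=[ij]+[jk]+[ki].$$

A *filling* of a vector $f$ is a vector $z\ge0$, indexed by the triangles, with $\sum_t z_t[t]=f$. Its *size* is $|z|$, where $|\cdot|$ denotes the sum of the entries of a vector. Minimum fillings are studied by Dunfield and Hirani [5] and by Ellison [7]. The extra node is suggested by the known action of the symmetric group on $n+1$ letters on the linear ordering polytope of $n$ elements (see Fiorini [8]).

**Lemma 3.** *On six nodes, if an integral vector $f$ has a filling, then one of its fillings of minimum size is integral.*

**Proof.** Given a filling $z$, call a triangle $t$ *fractional* if $z_t\notin\mathbb Z$. Let $H$ be the simple undirected graph formed by the edges of the fractional triangles. Among the fillings of minimum size, choose $z$ so that $H$ has as few edges as possible and, subject to this, so that there are as few fractional triangles as possible. Suppose that $z$ is not integral.

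The vectors of the fractional triangles are linearly independent. Indeed, let $d\ne0$ be a dependence among them. Then $z\pm\varepsilon d$ are fillings for small $\varepsilon>0$, so $\sum_t d_t=0$. Increase $\varepsilon$ until a fractional entry of $z+\varepsilon d$ first becomes an integer. The resulting filling contradicts the choice of $z$.

Take a component of $H$, with $v\ge3$ nodes, $e$ edges and $p$ fractional triangles. Since $f$ is integral, each of its edges lies in at least two fractional triangles. The vectors of these triangles lie in the cycle space of the component, which has dimension $e-v+1$. Therefore

$$2e\le 3p\le3(e-v+1),\qquad\text{and so}\qquad 3(v-1)\le e\le \tfrac12v(v-1).$$

As $v\le6$, equality holds throughout. Thus $H=K_6$, and every edge lies in exactly two fractional triangles.

It follows that node $0$ lies in five fractional triangles, each of which leaves $0$ along one edge. Five is odd, so there is an edge $0a$ along which exactly one of them leaves. The other fractional triangle on this edge enters $0$ along it. Write the two triangles as $0ab$ and $a0c$. By independence, $b\ne c$. Since the coefficient of $[0a]$ in $f$ is an integer, $z_{0ab}$ and $z_{a0c}$ have the same fractional part $\delta$. Now

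$$[0ab]+[a0c]=[abc]+[b0c],$$

as both sides equal $[ab]+[b0]+[0c]+[ca]$. Subtract $\delta$ from $z$ on the two triangles on the left, and add $\delta$ on the two on the right. This gives a filling of the same size in which no fractional triangle uses the edge $0a$. Its graph has fewer edges than $H=K_6$, a contradiction. □

The ten fractional triangles in this proof form the six-vertex projective plane, a familiar source of torsion (see Kalai [9]). Krishnamoorthy and Smith [10] study other situations in which linear programs over chains have integral optima without total unimodularity.

To return from fillings to packings we cancel opposite arcs, an idea of Barahona and Mahjoub (see [1, Lemma 3]).

**Lemma 4.** *For integral $w\ge0$, the number $|w|-2\nu(w)$ depends only on the differences $w_{ij}-w_{ji}$.*

**Proof.** View $w$ as a directed graph with $w_{ij}$ copies of the arc $ij$, so that $\nu(w)$ is the largest number of arc-disjoint directed circuits. It suffices to show that adding a pair of opposite arcs $ij$, $ji$ raises $\nu$ by exactly one. The pair is itself a circuit, so $\nu$ rises by at least one.

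Conversely, take a packing in the enlarged graph. If only one of its circuits uses a new arc, discard that circuit. If two do, their old arcs form a path from $j$ to $i$ and a path from $i$ to $j$. The union of these paths contains a directed circuit, which we use in place of the two. Hence the new arcs can be avoided at the loss of at most one circuit. □

**Theorem 5** ([1], [3]). *The system (4) is totally dual integral for $D_5$.*

**Proof.** Let $w\ge0$ be integral, and put $f(w)=\sum_{ij}w_{ij}[0ij]$, summing over the arcs of $D_5$. For $i,j\neq0$, the coefficient of $[ij]$ in $f(w)$ is $w_{ij}-w_{ji}$. Every directed circuit $C=i_1i_2\cdots i_k$ of $D_5$ satisfies

$$\sum_{ij\in C}[0ij]=\sum_{ij\in C}[ij]=\sum_{r=2}^{k-1}[i_1i_ri_{r+1}], \tag{6}$$

where the last sum is empty if $k=2$. There are $k$ triangles on the left and $k-2$ on the right.

By its definition, $f(w)$ has a filling of size $|w|$. Take an optimal solution $y$ of (5), and for each $C$ replace $y_C$ times the left side of (6) by $y_C$ times the right side. The constraints of (5) keep all coefficients nonnegative, and the size drops by $2\nu^*(w)$. By Lemma 3, $f(w)$ therefore has an integral filling $z$ with

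$$|z|\le|w|-2\nu^*(w).$$

Build an integral arc vector $u$ on $D_5$ as follows. Each triangle $t=0ij$ contributes $z_t$ copies of the arc $ij$. Each triangle $t$ avoiding $0$ contributes $z_t$ copies of each of its three arcs. Let $q$ be the sum of $z_t$ over the triangles avoiding $0$. Then $|u|=|z|+2q$ and $\nu(u)\ge q$.

By (6) with $k=3$, we have $f(u)=\sum_t z_t[t]=f(w)$. Hence $u_{ij}-u_{ji}=w_{ij}-w_{ji}$ for every arc $ij$, and Lemma 4 gives

$$|w|-2\nu(w)=|u|-2\nu(u)\le|z|\le|w|-2\nu^*(w).$$

So $\nu(w)\ge\nu^*(w)$, and (5) has an integral optimal solution. □
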